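# SCONE: The Optimal Regret–Unfairness Tradeoff for Individually Fair Online Learning without Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with individual fairness, an auditor with an unknown similarity metric complains whenever the deployed policy treats similar individuals differently. Published guarantees bound the larger of the regret and the number of unfair rounds by $T^{3/4}$, and are usually stated against a comparator held to a stricter standard than the learner. We determine the optimal tradeoff when both are held to the same standard.

Let $\mathcal H$ be an infinite class of finite Littlestone dimension, and let $p^\star$ be the growth exponent of the classical fat-shattering dimension of its convex hull. For every $\beta\in(0,1/2]$, our algorithm SCONE has regret $\widetilde O(T^{1-\beta})$ with $T^{p^\star\beta+o(1)}$ unfair rounds. The exponent is optimal for **every** such class that is closed under complements. The best simultaneous exponent is therefore $p^\star/(p^\star+1)\in[1/2,2/3)$, and it is the same for adversarial and i.i.d. data. The guarantees are information-theoretic.

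## 1 Introduction

Individual fairness asks that similar people receive similar predictions (Dwork et al., 2012). The similarity metric is rarely available, so Gillen et al. (2018) and Bechavod, Jung and Wu (2020) replaced it by an auditor who points out violations. The learner then finds out what is fair only by being unfair, and one wants to know how much unfairness accurate learning requires.

**Problem Setup and Metrics.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain a constant classifier $c$. Let $\Pi$ be the set of finite mixtures of hypotheses, viewed as functions $\mathcal X\to[0,1]$. Fix a tolerance $\alpha\in(0,1]$ and a batch size $k\ge2$.

In round $t\in[T]$ the learner deploys $\pi_t\in\Pi$. The environment sees it and chooses labelled individuals $(x_{t,l},y_{t,l})_{l\le k}$ and a symmetric function $d_t:\mathcal X^2\to[0,1]$. A policy $\pi$ is *unfair in round $t$* if some pair in the batch satisfies
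$$\pi(x)-\pi(x')>d_t(x,x')+\alpha .$$
If $\pi_t$ is unfair, the auditor reports one such pair, which we call a *complaint*. The learner sees the batch, the labels and the complaint, but never a distance.

Let $\mathrm{err}_t(\pi)=\frac1k\sum_l|\pi(x_{t,l})-y_{t,l}|$, and let $\Pi^\star$ be the set of policies that are fair in every round. The two metrics are
$$\mathtt{Regret}(T)=\sum_{t}\mathrm{err}_t(\pi_t)-\inf_{u\in\Pi^\star}\sum_t\mathrm{err}_t(u),\qquad \mathtt{Unfair}(T)=\#\{t:\pi_t\text{ is unfair in round }t\}.$$
We call $\Pi^\star$ the *exact* benchmark. The *relaxed* benchmark admits only comparators that are fair with tolerance $\alpha-\varepsilon$, for a fixed slack $\varepsilon>0$.

**Auditors as Oracles.** A complaint is a hyperplane separating $\pi_t$ from $\Pi^\star$. An auditor is thus a separation oracle whose negative answers are costly. This connects the problem to BAGEL (Lu, Pedramfar, Wang and Aggarwal, 2025). That algorithm shrinks the feasible set so that every cut has a margin, and bounds the number of cuts jointly with the regret. It obtains regret $T^{1-\beta}$ from $\widetilde O(T^{2\beta})$ oracle calls. In our setting, $c$ plays the role of BAGEL's interior point and $\alpha$ that of its interior radius.

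**Research Landscape.** Earlier work treats finite classes and reaches the simultaneous exponent $3/4$ (Bechavod et al., 2020; Bechavod, 2024). It gives no lower bound on the tradeoff, and leaves the following question open.

> *For a given hypothesis class, how many unfair rounds are needed to reach a given regret against the best fair policy?*

The answer is set by a quantity from statistical learning,
$$p^\star=\limsup_{\gamma\to0}\frac{\ln \mathrm{fat}_\gamma(\Pi)}{\ln(1/\gamma)},$$
where $\mathrm{fat}_\gamma$ is the ordinary, non-sequential fat-shattering dimension. Finite Littlestone dimension is necessary for sublinear regret even without an auditor (Ben-David et al., 2009), but its value does not enter the formula for the exponent.

**Contributions.** We present SCONE (**S**hrunk, **C**hained **ON**line **E**ntropic descent).

1. **An upper bound for every Littlestone class.** If $\mathrm{fat}_\gamma(\Pi)=O(\gamma^{-p})$ with $p\in[1,2]$, SCONE has regret $\widetilde O(T^{1-\beta})$ and $\widetilde O(T^{p\beta})$ unfair rounds. It is deterministic and deploys only members of $\Pi$.
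2. **A matching lower bound, class by class.** For every infinite Littlestone class closed under complements, the exponent $p^\star\beta$ cannot be improved. The hard instances use one fixed metric and a comparator that is fair on the whole domain.
3. **Explicit rates.** VC dimension $v$ gives a simultaneous exponent of at most $2v/(3v+1)$. Categorical decision trees attain $1/2$, and hyperplanes in $r$-dimensional finite geometries have exponent exactly $2r/(3r+1)$. For finite classes, the worst-case exponent is $2/3$.

**Paper Outlook.** Sections 2 and 3 give related work and preliminaries. Section 4 analyzes a base algorithm, Section 5 builds SCONE from it, and Section 6 proves optimality. The appendices contain the remaining proofs.

## 2 Literature Review

**Online learning with auditors.** Gillen et al. (2018) assume linear rewards, a Mahalanobis metric and reports of all violations. Bechavod et al. (2020) introduce the model used here. They state their goal for the relaxed benchmark, although their Lagrangian regret bound also covers the exact one. Bechavod and Roth (2023) add auditor panels and one-sided labels. Bechavod (2024) improves the oracle-efficient rates and shows that a monotone panel acts on each pair like a single auditor, so our upper bound covers such panels.

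| Reference | Benchmark | Classes | Regret | Unfair rounds | Lower bound |
|---|---|---|---|---|---|
| Bechavod et al. (2020) | relaxed or exact | finite | $T^{3/4}$ | $T^{3/4}$ | none |
| Bechavod (2024), $0\le b\le\frac14$ | relaxed | finite | $T^{1/2+2b}$ | $T^{3/4-b}$ | none |
| This paper | exact | finite | $T^{1-\beta}$ | $T^{2\beta}$ | matching, worst case |
| This paper | exact | infinite Littlestone | $T^{1-\beta}$ | $T^{p^\star\beta+o(1)}$ | matching, each complement-closed class |

*Table 1: Dependence on $T$ with full label feedback, up to logarithms. The algorithm of Bechavod (2024) is oracle-efficient for classes with a small separator set. Ours is not.*

**Learning with separation oracles.** Infeasible projection through a separation oracle is due to Garber and Kretzu (2022), on whom Lu et al. (2025) build. Hazan et al. (2018) charge cuts to an exponential-weights potential. A Euclidean step earns credit of order $\gamma^2$ from a cut of margin $\gamma$, which explains the exponent $2\beta$. Our main task is to earn $\gamma^p$ without losing the $\sqrt T$ regret.

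**Tools from learning theory.** Our scripts are a delayed version of the experts of Ben-David et al. (2009). Chained online aggregation appears in Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015), and multiscale entropy in Bubeck et al. (2018). We sparsify mixtures by Beck's (1981) partial coloring method. The link between discrepancy and margin shattering appears in Alon et al. (2021). Proper prediction and minimax theorems for Littlestone classes are studied by Hanneke et al. (2021), and the connection to Grothendieck's criterion is explained by Ben Yaacov (2014).

## 3 Preliminaries

**Notation.** The letter $C$ denotes absolute constants, and $s_i=2^{-i}$. A *functional* is a map $b(w)=\sum_x b_xw(x)$ with finitely many nonzero coefficients, and $\|b\|_1=\sum_x|b_x|$. Up to an additive constant, $\mathrm{err}_t$ equals the functional
$$\ell_t(w)=\frac1k\sum_l(1-2y_{t,l})\,w(x_{t,l}),\qquad\|\ell_t\|_1\le1.$$

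A finite set $S$ is *$\gamma$-shattered* if there is $\phi:S\to\mathbb R$ such that every $\sigma\in\{\pm1\}^S$ has some $\pi\in\Pi$ with $\sigma_x(\pi(x)-\phi(x))\ge\gamma$ on $S$. The largest size of such a set is $\mathrm{fat}_\gamma(\Pi)$.

**Assumptions.** The upper bound uses two assumptions, whose parameters the learner knows.

**Assumption 1 (Learnability).** The Littlestone dimension of $\mathcal H$ is at most an integer $D\ge1$.

**Assumption 2 (Growth).** For some $B\ge1$ and $p\in[1,2]$, we have $\mathrm{fat}_\gamma(\Pi)\le B\gamma^{-p}$ for all $\gamma\in(0,1]$.

Assumption 1 implies Assumption 2 with $p=2$ and $B=CD$ (Appendix F).

**Separation from the policy class.** Our internal predictor may leave $\Pi$. The next lemma provides a separation oracle that brings it back without involving the auditor.

**Lemma 1.** *Let $f:\mathcal X\to[0,1]$ and $s\in(0,1)$. Suppose no $\tilde\pi\in\Pi$ satisfies $\|\tilde\pi-f\|_\infty\le8s$. Then there is a functional $b$, supported on at most $K_0=\lceil CD/s^2\rceil$ points, with $\|b\|_1\le1$ and $b(f)-b(u)\ge2s$ for all $u\in\Pi$.*

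**A tree of predictors.** Consider at most $n$ *steps*, each presenting a batch of at most $K$ points. Fix a depth $J$ and put $G=CBD\ln^3(2nKB/s_J)$, so that $G\ge D$.

**Lemma 2.** *There are finite sets $\mathcal E_1,\dots,\mathcal E_J$ with $\ln|\mathcal E_i|\le Gs_i^{-p}$ and a rule of the following kind. Before each step, using only earlier batches, it assigns to every path $\omega\in\mathcal E_1\times\dots\times\mathcal E_J$ functions $w_0^\omega\equiv\frac12,w_1^\omega,\dots,w_J^\omega:\mathcal X\to[0,1]$ such that:*

1. *$w_i^\omega$ depends only on the first $i$ coordinates of $\omega$, and $\|w_i^\omega-w_{i-1}^\omega\|_\infty\le2s_i$. In particular, $\|w_J^\omega-w_i^\omega\|_\infty\le2s_i$.*
2. *For every sequence of batches and every $u\in\Pi$, there are a path $\omega^\star$ and numbers $\epsilon_j\ge0$ with $\sum_j\epsilon_j\le JD$ such that, at every step $j$,*
$$|w_i^{\omega^\star}(x)-u(x)|\le s_i+\epsilon_j\quad\text{for all }i\text{ and all }x\text{ in batch }j.$$

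## 4 Base Algorithm: Turning Complaints into Negative Regret

The base algorithm has a shrinking parameter $\delta\in(0,1/4]$. Let $s=s_J$ be the largest power of two that is at most $\alpha\delta/32$. Apply Lemma 2 with $n=T+8T/s^2+1$ and $K=\max\{k,K_0\}$, and set
$$\Lambda=\frac{\delta T}{JG},\qquad \tau_i=\Lambda s_i^p .$$
For a distribution $\mu$ on paths, let $\mu_i$ be the law of the first $i$ coordinates. Define
$$\mathrm{Div}(\nu\|\mu)=2\sum_{i=1}^J\tau_i\,\mathrm{KL}(\nu_i\|\mu_i).$$
The operation $\mathrm{Step}(\text{batch},\ell,P)$ takes a functional $\ell$ supported on the batch and a penalty $P$ on paths. It performs the update
$$\mu\leftarrow\arg\min_\nu\ \mathbb E_{\omega\sim\nu}\big[\ell(w_J^\omega)+P(\omega)\big]+\mathrm{Div}(\nu\|\mu)$$
and then passes the batch to the rule of Lemma 2. Throughout, $f=\mathbb E_{\omega\sim\mu}w_J^\omega$ denotes the current mean predictor.

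**Algorithm 1: Base Algorithm.** Start with $\mu$ uniform. In each round $t$:

1. *Infeasible projection.* While no $\tilde\pi\in\Pi$ has $\|\tilde\pi-f\|_\infty\le8s$, take $b$ from Lemma 1 and run $\mathrm{Step}(\operatorname{supp}b,\ sb,\ 0)$.
2. *Shrinking.* Take such a $\tilde\pi$ and deploy $\pi_t=(1-\delta)\tilde\pi+\delta c$.
3. *Penalty.* If there is no complaint, set $P=0$. If the complaint is $(x,x')$, set $a(w)=w(x)-w(x')$ and $\theta=a(f)-16s$, and let
$$P(\omega)=\sum_{i=1}^J\tau_i\,\mathbf 1\{a(w_i^\omega)>\theta+4s_i\}.$$
4. *Update.* Run $\mathrm{Step}(\text{batch of round }t,\ \ell_t,\ P)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose $\delta^2T\ge J^2G$. Run Algorithm 1 for at most $T$ rounds, and let $M$ be the number of complaints. Then line 1 performs at most $8T/s^2$ steps in total, and every $u\in\Pi$ that is fair in these rounds satisfies*
$$\sum_t\big(\mathrm{err}_t(\pi_t)-\mathrm{err}_t(u)\big)\le\delta T\Big(10-\frac{Ms^p}{4JG}\Big).$$

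*Proof Sketch.* Because of the shrinking, a complaint certifies that $a(u)\le\theta$, while the mean of $a(w_J^\omega)$ exceeds $\theta$ by $16s$. The excess can come from many paths slightly above $\theta$ or from a few paths far above it. Paths of the second kind are already exposed at a coarse level, where the penalty is larger. In both cases the expected penalty is $\Omega(\Lambda s^p)$. The path that tracks $u$ pays little, so this penalty is subtracted from the regret. *(See Appendix D for the complete proof.)*

## 5 SCONE for Individually Fair Online Learning

Regret can be as low as $-T$, so Theorem 1 alone bounds $M$ only by $\widetilde O(s^{-p}/\delta)$. SCONE removes the factor $1/\delta$ by spending accumulated negative regret on more shrinking.

**Algorithm 2: SCONE.** Given $\delta$, run epochs $e=0,1,\dots$ with $\delta_e=2^e\delta$.

1. If $\delta_e>1/4$, deploy $c$ in all remaining rounds.
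2. Otherwise run a fresh copy of Algorithm 1 with parameter $\delta_e$. End the epoch after $\lceil80JGs^{-p}\rceil$ complaints, where $J,G,s$ are the values for $\delta_e$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $L=\ln(4kBDT/\alpha)$, and suppose $C\sqrt{BDL^5/T}\le\delta\le1/4$. Against every environment, SCONE satisfies*
$$\mathtt{Regret}(T)\le10\,\delta T,\qquad \mathtt{Unfair}(T)\le \frac{C\,BD\,L^4}{(\alpha\delta)^{p}} .$$

*Proof.* In every epoch that runs Algorithm 1, we have $s>\alpha\delta_e/64$ and $\delta_e\ge T^{-1/2}$. Hence $J\le CL$ and $G\le CBDL^3$, and Theorem 1 applies.

Fix $u\in\Pi^\star$. An epoch $e$ that reaches its quota has regret at most $-10\delta_eT$. The last epoch $E$ has regret at most $10\delta_ET$. This also holds if it deploys $c$, since then $10\delta_E>1$. The total is at most
$$10T\Big(\delta_E-\sum_{e<E}\delta_e\Big)=10\delta T.$$
The policy $c$ is never unfair. The quota of epoch $e$ is at most $CBDL^4(\alpha\delta_e)^{-p}$, and these bounds form a geometric series. ∎

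**Remark 1 (Relaxed benchmark).** If the comparator has slack $\varepsilon$, let $\bar s$ be the largest power of two with $32\bar s\le\varepsilon+\alpha\delta$. Use $\bar s$ in place of $s$ in the threshold $\theta$ and in the quotas. Lemma 5 then holds with $\bar s$, by the same proof, and the number of unfair rounds becomes $\widetilde O(BD\varepsilon^{-p})$. The polynomial cost established next is therefore specific to the exact benchmark.

## 6 Optimality of the Tradeoff

Call $\mathcal H$ *complement-closed* if $h\in\mathcal H$ implies $1-h\in\mathcal H$. The lower bound applies to randomized learners, even if they may deploy arbitrary functions $\mathcal X\to[0,1]$.

**Theorem 3.** *Let $\mathcal H$ be complement-closed, $\alpha<1/8$ and $T\ge2$. Suppose $\Pi$ $\gamma$-shatters $F\ge4$ points. Consider environments in which $d_t$ is a single metric fixed in advance.*

1. *A learner with expected regret at most $\gamma T/24$ in all these environments has $\mathbb E\,\mathtt{Unfair}(T)\ge\min\{F,T\}/16$ in one of them.*
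2. *For the subfamily with i.i.d. labelled batches, the same holds with the bound $\min\{F,\gamma T\}/200$.*

*Proof Sketch.* The shattered set contains two anchors $z,o$ and many points $x_j$ that the comparator scores between them. Accuracy requires a large gap $\pi(z)-\pi(o)$. A hidden coin ties each $x_j$ to one anchor, and a policy with a large gap is unfair for at least one outcome of that coin. *(See Appendix E.)*

**Theorem 4.** *Let $\mathcal H$ be infinite, with finite Littlestone dimension and VC dimension $v$. Then $1\le p^\star\le2v/(v+1)$. Fix $k$, $\alpha$, $\beta\in(0,1/2]$ and $\eta>0$.*

1. *SCONE achieves regret $\widetilde O(T^{1-\beta})$ with $O(T^{p^\star\beta+\eta})$ unfair rounds.*

*If $\mathcal H$ is also complement-closed and $\alpha<1/8$, then:*

2. *Every learner with worst-case expected regret $\widetilde O(T^{1-\beta})$ has at least $T^{p^\star\beta-\eta}$ worst-case expected unfair rounds for infinitely many $T$.*
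3. *The infimum of the exponents $\lambda$ for which both metrics can be $O(T^\lambda)$ in expectation is $p^\star/(p^\star+1)$. It is the same for i.i.d. batches and a fixed metric.*

**Corollary 1.** *Fix $k$ and $\alpha<1/8$.*

1. *For decision trees of bounded depth on $\mathbb N^r$ with tests "$x_i=a$", both metrics can be $\widetilde O(\sqrt T)$.*
2. *Let $r\ge2$, and let $\mathcal X$ be the disjoint union of the $r$-dimensional projective spaces over the prime fields. Let $\mathcal H$ consist of their hyperplanes, the empty set and all complements. Then $p^\star=2r/(r+1)$, and the simultaneous exponent is $2r/(3r+1)$.*
3. *Every finite class admits regret $T^{1-\beta}$ with $T^{2\beta}$ unfair rounds, up to factors polylogarithmic in $T|\mathcal H|$. Among bounds of this form, the exponent $2\beta$ is optimal.*

## 7 Conclusions

Against the exact benchmark, the unfairness that accuracy requires is determined by the fat-shattering exponent of the policy class. BAGEL's curve $(T^{1-\beta},T^{2\beta})$ is the worst case over finite classes that may grow with $T$. Every fixed Littlestone class admits a strictly better curve.

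**Limitations.** SCONE is not computationally efficient, and it needs all labels. The lower bound assumes closure under complements and $\alpha<1/8$. Since $p^\star$ is a limit superior, Theorem 4 matches exponents, not the bounds at each horizon. Theorems 2 and 3 are the non-asymptotic statements.

## Appendix A: Useful Lemmas

We use the following published results.

**(F1)** (Littlestone, 1988.) Under Assumption 1, there is a map SOA from finite labelled sequences to classifiers with the following property. If a sequence is labelled by some $h\in\mathcal H$, and each term is misclassified by SOA applied to the preceding terms, then it has at most $D$ terms. Also, the VC dimension is at most $D$, and infinite chains of thresholds have infinite Littlestone dimension.

**(F2)** (Alon et al., 1997.) For $\epsilon\in(0,1)$ and any $N$ points, $\Pi$ has a sup-norm $\epsilon$-cover on those points of log-cardinality at most $C(1+\mathrm{fat}_{\epsilon/4}(\Pi))\ln^2(2N/\epsilon)$.

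**(F3)** (Dudley, 1978.) For a class of VC dimension at most $D$, any $N$ points and uniform signs, $\mathbb E\sup_h|\sum_l\sigma_lh(x_l)|\le C\sqrt{DN}$.

**(F4)** (Grothendieck, 1952, and Krein's theorem.) Let $A\subseteq\ell_\infty(\mathcal X)$ be bounded. Suppose $\lim_i\lim_jh_i(x_j)=\lim_j\lim_ih_i(x_j)$ for all sequences in $A$ and $\mathcal X$ for which both sides exist. Then the norm-closed convex hull of $A$ is weakly compact.

**(F5)** The *discrepancy* of a class on a finite set $S$ is $\min_{\sigma\in\{\pm1\}^S}\max_h|\sum_{x\in S}\sigma_xh(x)|$. If the class has $O(N^r)$ traces on any $N$ points, with $r>1$, its discrepancy is $O(|S|^{1/2-1/(2r)})$ (Matoušek, 1995). If each point lies in at most $\Delta$ sets, it is less than $2\Delta$ (Beck and Fiala, 1981).

**Lemma 3.** *For complement-closed $\mathcal H$ and finite $S$, the following are equivalent:*

- *(a) $S$ is $\gamma$-shattered.*
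- *(b) $\max_hb(h)-\min_hb(h)\ge2\gamma\|b\|_1$ for every functional $b$ on $S$.*
- *(c) $\Pi|_S$ contains $\frac12+[-\gamma,\gamma]^S$.*

*Proof.* For (a)⇒(b), use the sign patterns $\pm\operatorname{sign}(b)$. For (b)⇒(c), the polytope $\Pi|_S-\frac12$ is symmetric, so its support function is at least $\gamma\|b\|_1$, which is the support function of the cube. The implication (c)⇒(a) is immediate. ∎

## Appendix B: Proof of Lemma 1

Suppose the two iterated limits in (F4) exist and differ for $A=\mathcal H$. Then they are $0$ and $1$. Choosing indices alternately gives subsequences on which $h_i(x_j)$ takes one value for $j\ge i$ and the other for $j<i$. This is an infinite chain of thresholds, contradicting Assumption 1. Hence the norm closure $\overline\Pi$ is weakly compact, and so it is compact in the product topology.

By hypothesis, $f$ lies outside the compact convex set $\overline\Pi+[-4s,4s]^{\mathcal X}$. Continuous linear forms on $\mathbb R^{\mathcal X}$ are finitely supported. The Hahn–Banach theorem therefore gives a functional $b^0$ with $\|b^0\|_1=1$ and
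$$b^0(f)\ge\sup_{u\in\Pi}b^0(u)+4s.$$

Draw $K_0$ points $x_l$ independently with probabilities $|b^0_x|$, and set $b(w)=K_0^{-1}\sum_l\operatorname{sign}(b^0_{x_l})w(x_l)$. Symmetrization and (F3) give
$$\mathbb E\sup_{g\in\mathcal H\cup\{f\}}|b(g)-b^0(g)|\le C\sqrt{D/K_0}\le s.$$
Any realization with deviation at most $s$ proves the lemma. ∎

## Appendix C: Proof of Lemma 2

We first show that the classical dimension controls sparse approximation.

**Lemma 4.** *Let $|S|\le N$, $u\in\Pi$ and $\xi\in(0,1]$. There is a mixture of at most $m=\lceil CB\xi^{-p}\ln^2(2N/\xi)\rceil$ hypotheses that is within $\xi$ of $u$ on $S$ and whose weights are multiples of $1/\lceil2m/\xi\rceil$.*

*Proof.* Put $E(\epsilon)=C_0B\epsilon^{-p}\ln^2(2N/\epsilon)$ for a large absolute constant $C_0$.

*One reduction.* Suppose $u=\sum_{l=1}^{M}\lambda_lh_l$ with $M\ge E(\epsilon)$ and $\epsilon<1$. For $\chi\in\{0,1\}^M$, let $\lambda(\chi)=\sum_l\chi_l\lambda_l$ and
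$$u_\chi=\sum_l\chi_l\lambda_lh_l+(1-\lambda(\chi))h_1\in\Pi .$$
Group the vectors $\chi$ by $\lfloor\lambda(\chi)/\epsilon\rfloor$ and by the element of an $\epsilon$-cover on $S$ nearest to $u_\chi$. By (F2) there are fewer than $e^{M/8}$ groups, so some group has more than $2^Me^{-M/8}$ members.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ members. That group therefore contains $\chi,\chi'$ at distance more than $M/4$. Order them so that $\zeta=\chi-\chi'$ has at least $M/8$ entries equal to $-1$. Then
$$\Big|\sum_l\zeta_l\lambda_l\Big|\le\epsilon,\qquad\Big|\sum_l\zeta_l\lambda_lh_l\Big|\le3\epsilon\ \text{ on }S.$$
The weights $\lambda_l(1+\zeta_l)$ are nonnegative, and their sum is within $\epsilon$ of $1$. After normalization they define a mixture of at most $7M/8$ hypotheses within $4\epsilon$ of $u$ on $S$.

*Iteration.* Let $\xi_j=2^{-j}\xi/336$. Whenever the support size lies in $[E(\xi_j),E(\xi_{j+1}))$, apply the reduction with $\epsilon=\xi_j$. Since $E(\xi_{j+1})\le16E(\xi_j)$ and $(7/8)^{21}<1/16$, each $j$ is used at most $21$ times. We end with fewer than $E(\xi_0)\le m$ hypotheses and total error at most $84\sum_{j\ge0}\xi_j=\xi/2$. Rounding the weights while preserving their sum adds at most $\xi/2$. ∎

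**Scripts.** A *script* is a list of at most $D$ pairs (step, position in the batch), with distinct steps. It maintains a labelled sequence, initially empty, and predicts with SOA applied to that sequence. *After* a listed step, it appends the named point, if it exists, with the label opposite to its prediction. There are at most $(nK+1)^D$ scripts.

For every $h\in\mathcal H$ and every sequence of batches, some script agrees with $h$ on the entire batch in all but $D$ steps. To construct it, list one misclassified position whenever there is one. By (F1), this happens at most $D$ times.

**The tree.** Let $m_i$ be the value of $m$ in Lemma 4 for $N=nK$ and $\xi=s_i$. An element of $\mathcal E_i$ consists of $m_i$ scripts and a probability vector on the grid of that lemma. Thus
$$\ln|\mathcal E_i|\le m_i\big(D\ln(nK+1)+\ln(2m_i/s_i+1)\big)\le Gs_i^{-p}.$$
Let $e_i(x)$ be the weighted average of the current predictions of the scripts in the $i$-th coordinate of $\omega$. Define $w_i^\omega(x)$ by clipping $e_i(x)$ to the interval
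$$I=\big[w_{i-1}^\omega(x)-s_{i-1},\ w_{i-1}^\omega(x)+s_{i-1}\big].$$
The result lies between $e_i(x)$ and $w_{i-1}^\omega(x)$, hence in $[0,1]$. Property 1 follows.

For property 2, apply Lemma 4 at each level to $u$ and the set of all presented points, and replace each hypothesis by its script. This defines $\omega^\star$. Let $\epsilon_j$ be the total weight, summed over levels, of the scripts that disagree with their hypothesis somewhere on batch $j$. Then $\sum_j\epsilon_j\le JD$, and $|e_i(x)-u(x)|\le s_i+\epsilon_j$ on batch $j$.

We now induct on $i$, the case $i=0$ being trivial. The inductive hypothesis gives $\operatorname{dist}(u(x),I)\le\epsilon_j$. Therefore
$$|w_i^{\omega^\star}(x)-u(x)|\le\max\{|e_i(x)-u(x)|,\ \operatorname{dist}(u(x),I)\}\le s_i+\epsilon_j .\qquad∎$$

## Appendix D: Proof of Theorem 1

Consider any initial segment of at most $n$ steps. Fix a comparator $u$ that is fair in the rounds of this segment, and take $\omega^\star$ and $(\epsilon_j)$ from Lemma 2.

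**Lemma 5.** *If step $j$ carries a complaint, then $P(\omega^\star)\le2\Lambda\epsilon_j$ and $\mathbb E_\mu P\ge\Lambda s^p/2$.*

*Proof.* Since $a(c)=0$, the complaint says that $(1-\delta)a(\tilde\pi)>d_t(x,x')+\alpha$. The right side is at least $a(u)$ and at least $\alpha$. Hence
$$a(\tilde\pi)>a(u)+\alpha\delta\ge a(u)+32s.$$
Also $a(f)\ge a(\tilde\pi)-16s$, so $a(u)\le\theta$.

By Lemma 2, $a(w_i^{\omega^\star})\le\theta+2s_i+2\epsilon_j$. The path $\omega^\star$ is therefore penalized only at levels with $s_i<\epsilon_j$. Since $\tau_i\le\Lambda s_i$, its penalty is at most $2\Lambda\epsilon_j$.

For the second claim, let $y(\omega)=a(w_J^\omega)-\theta$. Then $\mathbb E_\mu y=16s$ and $y\le8$. If $y(\omega)>8s$, take the smallest $i\ge1$ with $y(\omega)>8s_i$. For this $i$ we have $s_i\ge s$, $y(\omega)\le16s_i$, and
$$a(w_i^\omega)\ge a(w_J^\omega)-4s_i>\theta+4s_i.$$
So $P(\omega)\ge\Lambda s_i^p\ge\Lambda s^{p-1}y(\omega)/16$. Since $P\ge0$, every path satisfies
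$$P(\omega)\ge\frac{\Lambda s^{p-1}}{16}\,\big(y(\omega)-8s\big).$$
Taking expectations completes the proof. ∎

**Lemma 6.** *In a step with $\|\ell\|_1\le\kappa$, every distribution $\nu$ satisfies*
$$\mathbb E_\nu[\ell(w_J)+P]+\mathrm{Div}(\nu\|\mu)\ge\ell(f)-2\delta\kappa^2+\tfrac12\mathbb E_\mu P .$$

*Proof.* Telescope $w_J$ along its path. Property 1 of Lemma 2 and Pinsker's inequality give
$$\ell(f)-\mathbb E_\nu\ell(w_J)\le\sum_i2\kappa s_i\|\nu_i-\mu_i\|_1\le\sum_i\tau_i\mathrm{KL}(\nu_i\|\mu_i)+\sum_i\frac{2\kappa^2s_i^2}{\tau_i}.$$
Since $p\le2$, the last sum is at most $2J\kappa^2/\Lambda=2J^2G\kappa^2/(\delta T)\le2\delta\kappa^2$.

Write $P=\sum_i\tau_ig_i$, where $g_i\in\{0,1\}$ depends on the first $i$ coordinates. The Gibbs variational inequality gives
$$\mathbb E_{\nu_i}g_i+\mathrm{KL}(\nu_i\|\mu_i)\ge-\ln\mathbb E_{\mu_i}e^{-g_i}\ge\tfrac12\mathbb E_{\mu_i}g_i .$$
Multiply by $\tau_i$, sum over $i$, and combine with the first estimate. ∎

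**Summing over steps.** The function $\mathrm{Div}$ is the Bregman divergence of a weighted sum of negative entropies of the marginals $\mu_i$. This sum includes $\mu_J=\mu$, so all iterates have full support. Write $\varphi(\omega)=\ell(w_J^\omega)+P(\omega)$, let $\mu^+$ be the updated distribution, and let $\nu^\star$ be the point mass at $\omega^\star$. The three-point inequality for mirror descent reads
$$\mathbb E_{\mu^+}\varphi+\mathrm{Div}(\mu^+\|\mu)\le\varphi(\omega^\star)+\mathrm{Div}(\nu^\star\|\mu)-\mathrm{Div}(\nu^\star\|\mu^+).$$
For the uniform initial distribution,
$$\mathrm{Div}(\nu^\star\|\mu)=2\sum_i\tau_i\sum_{l\le i}\ln|\mathcal E_l|\le4J\Lambda G=4\delta T.$$

Let $\ell^{(j)}$ and $f^{(j)}$ be the functional and the mean predictor at step $j$. Take $\kappa_j=1$ in a real round and $\kappa_j=s$ in a projection step. By Lemma 2, $\ell^{(j)}(w_J^{\omega^\star})\le\ell^{(j)}(u)+\kappa_js+\epsilon_j$. Summing the three-point inequality and using Lemmas 5 and 6 gives
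$$\sum_j\Big[\ell^{(j)}(f^{(j)}-u)-2\delta\kappa_j^2-\kappa_js\Big]+\frac{M\Lambda s^p}{4}\le4\delta T+(2\Lambda+1)JD\le6.25\,\delta T .$$
The last inequality uses $D\le G$ and $JD\le\delta^2T\le\delta T/4$.

In a projection step, Lemma 1 shows that the bracket is at least $2s^2-s^2/2-s^2=s^2/2$. In a real round, the subtracted terms total at most $2\delta+\delta/32$. If there are $N_{\rm proj}$ projection steps and $f_t$ is the mean predictor used in round $t$, then
$$\sum_{t}\ell_t(f_t-u)+\frac{N_{\rm proj}s^2}{2}+\frac{M\Lambda s^p}{4}\le8.5\,\delta T.\tag{1}$$

**Termination.** Apply (1) with $u=c$. The first sum is at least $-T$, so $N_{\rm proj}\le8T/s^2$. The segment therefore has fewer than $n$ steps. Hence the run never completes $n$ steps, and (1) applies to all of it.

**Regret.** We have $\ell_t(\pi_t-f_t)\le\delta+8s\le1.25\,\delta$. Add this to (1) for each round and substitute $\Lambda=\delta T/(JG)$. ∎

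## Appendix E: Proof of Theorem 3

**The comparator.** Let $S$ be the shattered set. Any two of its points are distinguished by some hypothesis. Using complements, we make two choices.

- Choose $h_1$ nonconstant on $S$ and equal to $0$ on a subset $S_1$ of at least $F/2$ points. Pick $z\in S$ with $h_1(z)=1$.
- Choose $h_2$ nonconstant on $S_1$ and equal to $1$ on at least $F/4$ of its points. Pick $o\in S_1$ with $h_2(o)=0$.

Let $m=\min\{\lceil F/4\rceil,\lfloor T/2\rfloor\}\ge\min\{F,T\}/4$. Choose distinct $x_1,\dots,x_m\in S_1$ with $h_2(x_j)=1$.

Draw $\sigma\in\{\pm1\}^m$ uniformly. By Lemma 3, some $g\in\Pi$ has $g(z)=g(o)=\frac12$ and $g(x_j)=\frac12+\sigma_j\gamma$. Put $u=\frac12h_1+\frac14h_2+\frac14g$ and $\rho=\gamma/4\le1/8$. Then
$$u(o)=\tfrac18,\qquad u(x_j)=\tfrac38+\sigma_j\rho,\qquad u(z)\in\{\tfrac58,\tfrac78\},$$
and $u(z)$ does not depend on $\sigma$.

**The metric.** Form a tree with the *main edge* $(z,o)$ and one *probe edge* for each $j$. The probe edge is $(z,x_j)$ if $\sigma_j=1$ and $(x_j,o)$ otherwise. Give each edge $(x,x')$ the positive length $u(x)-u(x')-\alpha$. Let $d$ be the path distance truncated at $1$, with distance $1$ between all other distinct points. This is a metric.

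The policy $u$ is fair on every pair in $\mathcal X$:

- Pairs at distance $1$ impose no constraint.
- On an edge, the constraint holds with equality.
- Two points $x_j$ attached to the same anchor have the same value.
- Every other path uses the main edge, and all values on the tree lie in $[u(o),u(z)]$.

**Batches.** To *show* an edge $(x,x')$, present $\lfloor k/2\rfloor$ copies of each endpoint. If $k$ is odd, add one more copy of $x$ with a fair-coin label. Write $a(w)=w(x)-w(x')$. If $x$ is labelled $1$ and $x'$ is labelled $0$, the regret against $u$ in that round, averaged over the coin, is
$$\frac{\lfloor k/2\rfloor}{k}\big(a(u)-a(\pi_t)\big).\tag{2}$$
Reversing the labels reverses its sign. If $a(\pi_t)>a(u)$, the round is unfair.

Call $\pi$ *bold* if $\pi(z)-\pi(o)>u(z)-u(o)-2\rho$. We use two observations.

- If $\pi_t$ is not bold and the main edge is shown, then (2) is at least $2\rho/3=\gamma/6$.
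- If $\pi_t$ is bold and probe $j$ is shown for the first time, the round is unfair with conditional probability at least $1/2$.

For the second observation, the two possible constraints are $\pi(z)-\pi(x_j)\le u(z)-\frac38-\rho$ and $\pi(x_j)-\pi(o)\le\frac38-\rho-u(o)$. Adding them contradicts boldness, so at least one fails. In both environments below, the history is independent of $\sigma_j$ until probe $j$ is shown.

**Part 1.** If $\pi_t$ is bold and an unused probe remains, show the next probe. Otherwise show the main edge. Always orient the labels so that the round's regret against $u$, averaged over the coin, is nonnegative.

Let $Z$ be the number of probes used. If $Z<m$, then at least $T/2$ rounds show the main edge to a policy that is not bold, and they contribute at least $\gamma T/12$. The regret assumption therefore forces $\Pr(Z=m)\ge1/2$. Hence
$$\mathbb E\,\mathtt{Unfair}(T)\ge\tfrac12\,\mathbb EZ\ge m/4.$$

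**Part 2.** Independently in each round, select one edge: each probe with probability $1/(8T)$, and the main edge with the remaining probability, which is at least $15/16$. Always use the labels in (2). Let $\bar b$ be the average over $t$ of $\Pr(\pi_t\text{ is bold})$.

The expected number of probes shown before any given round is at most $m/8$. If $\bar b\ge1/2$, the second observation gives
$$\mathbb E\,\mathtt{Unfair}(T)\ge\sum_t\frac{m\Pr(\pi_t\text{ is bold})-m/8}{16T}\ge\frac{3m}{128}.$$

Now suppose $\bar b<1/2$. The quantity (2) is nonnegative in fair rounds and at least $-1$ in unfair rounds. The first observation gives
$$\frac{\gamma T}{24}\ge\frac{15}{16}\cdot\frac T2\cdot\frac\gamma6-\mathbb E\,\mathtt{Unfair}(T),$$
so $\mathbb E\,\mathtt{Unfair}(T)\ge\gamma T/30$.

In both parts the bounds hold on average over $\sigma$, and hence for some fixed $\sigma$. ∎

## Appendix F: Proofs of Theorem 4 and Corollary 1

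**Upper bounds on the dimension.** Suppose $N$ points are $\gamma$-shattered. For any signs $\sigma$, the policies realizing $\sigma$ and $-\sigma$ differ by at least $2\gamma N$ under the functional $\sum_x\sigma_xw(x)$. Hence
$$\text{the discrepancy of }\mathcal H\text{ on these points is at least }\gamma N.\tag{3}$$
With (F3), this gives $\mathrm{fat}_\gamma(\Pi)\le CD/\gamma^2$. With Sauer's lemma and (F5), applied for every real $r>v$, it gives $p^\star\le2v/(v+1)$.

**The bound $p^\star\ge1$.** An affine space of dimension $N$ contains at most $2^N$ binary functions. So for every $N$, an infinite class has $N+1$ hypotheses that are affinely independent on some $N$ points. Their hull is a lattice simplex of volume at least $1/N!$. Covering it at radius $1/(4N)$ takes at least $(2N)^N/N!\ge2^N$ cubes. By (F2),
$$1+\mathrm{fat}_{1/(16N)}(\Pi)\ge \frac{N}{C\ln^2(8N^2)},$$
which proves the bound.

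**Theorem 4, part 1.** Assumption 2 holds with a finite $B$ for every $p\in(p^\star,2]$. Apply Theorem 2 with $p$ close to $p^\star$ and $\delta=\max\{T^{-\beta},C\sqrt{BDL^5/T}\}$.

**Part 2.** Fix $0<p<p^\star$ and $0<\beta'<\beta$. There are arbitrarily small $\gamma$ with $F:=\mathrm{fat}_\gamma(\Pi)\ge\gamma^{-p}$. Take $T=\lceil\gamma^{-1/\beta'}\rceil$. For small $\gamma$, the learner's expected regret is at most $\gamma T/24$. Theorem 3(1) then gives $\Omega(T^{p\beta'})$ unfair rounds, because $p\beta'<1$. Choose $p$ and $\beta'$ with $p\beta'>p^\star\beta-\eta$.

**Part 3.** The upper bound is part 1 with $\beta=1/(p^\star+1)$. For the lower bound, take $\gamma$ and $F$ as in part 2, and let $T=\lceil F/\gamma\rceil\le2F^{1+1/p}$. By Theorem 3(2), one of the two expectations is at least $F/200=\Omega(T^{p/(p+1)})$ on some i.i.d. instance. Let $p\uparrow p^\star$. ∎

**Corollary 1, part 1.** Finite unions and bounded Boolean combinations of Littlestone classes are Littlestone classes (Alon et al., 2020), so Assumption 1 holds. A tree of depth $l$ is a signed sum of at most $4^l$ indicators of sets $\{x:x_I=a_I\}$ with $I\subseteq[r]$. Each point lies in $2^r$ such sets. By (F5) and (3),
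$$\mathrm{fat}_\gamma(\Pi)\le4^l2^{r+1}/\gamma.$$
Apply Theorem 2 with $p=1$ and the smallest admissible $\delta$.

**Part 2.** Consider first the hyperplanes and the empty set. Predicting $1$ exactly on the span of the known positive points makes at most $r$ mistakes, so this class has Littlestone and VC dimension at most $r$. Adding complements keeps the Littlestone dimension finite and at most doubles the number of traces. By (F5) and (3), $p^\star\le2r/(r+1)$.

Over $\mathbb F_q$ there are $N=\Theta(q^r)$ points and $N$ hyperplanes. The number of hyperplanes through one point exceeds the number through two distinct points by $q^{r-1}$. So every functional on these points satisfies
$$\sum_hb(h)^2\ge q^{r-1}\sum_xb_x^2\ge q^{r-1}\|b\|_1^2/N .$$
Some hyperplane therefore has $|b(h)|\ge q^{(r-1)/2}\|b\|_1/N$. Since the empty set is in $\mathcal H$, Lemma 3 shows that all $N$ points are shattered at scale $q^{(r-1)/2}/(2N)=\Theta(q^{-(r+1)/2})$. Thus $p^\star\ge2r/(r+1)$, and Theorem 4(3) gives the simultaneous exponent.

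**Part 3.** For the upper bound, apply Theorem 2 with $p=2$, $B=CD$ and $D=\lceil\log_2(2|\mathcal H|)\rceil$.

For the lower bound, take the parities and their complements on a Boolean cube with $N\in[4,T]$ points, so that $|\mathcal H|=2N$. By Parseval's identity and Lemma 3, the cube is shattered at scale $1/(2\sqrt N)$. By Theorem 3(1), expected regret at most $T/(48\sqrt N)$ forces $N/16$ expected unfair rounds. Take $N=\Theta(T^{2\beta'})$ and let $\beta'\uparrow\beta$. ∎
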